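# Does Non-oblivious Randomized Reduction Preserve Separability? Sharp Excess Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study classification after non-oblivious randomized reduction, which projects the data onto the range of $X\Omega$, where $X$ is the data matrix and $\Omega$ is a random matrix with $m$ columns. For data with margin $\gamma$, an oblivious projection preserves separability up to error $\epsilon$ in $O(\gamma^{-2}\log(1/\epsilon))$ dimensions. Analyses of the non-oblivious reduction go through the matrix approximation error and yield $O(\gamma^{-2}/\epsilon)$ at best. We show that the exact order is the geometric mean of the two, $\Theta(\gamma^{-2}\sqrt{\log(1/\epsilon)/\epsilon})$. Gaussian matrices and random hashing with a single hash function attain it. The lower bound holds for every $\Omega$ chosen without looking at the features, and for every classifier in the reduced space. We also determine the order for any fixed number of power iterations, each of which makes it polynomially worse. Finally, we extend the results to non-separable data and obtain matching upper and lower bounds on the excess hinge risk at every level of the optimal risk.

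## 1 Introduction

Randomized reduction lowers the cost of learning from high-dimensional data. An oblivious method draws a subspace independently of the data, while a non-oblivious method derives it from the data matrix $X$. Xu, Yang, Zhang and Yang (2017) proposed to minimize the regularized empirical risk over the range of $Y=X\Omega$, a method they call NOR. They bounded its excess risk by the matrix approximation error $\|X-P_YX\|_2$, where $P_Y$ is the projection onto that range. Their bound is strong when the spectrum decays quickly, and it is of order $1/\sqrt m$ in the worst case.

However, the classical reason to use an oblivious projection for classification does not involve the spectrum. If the data have margin $\gamma$, then all but an $e^{-c\gamma^2m}$ fraction of them remain separable after projection. It is natural to ask what becomes of this property when the subspace is derived from the data. To our knowledge, this has been examined only when $\Omega$ samples columns of $X$.

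We answer the question for a general $\Omega$, including the variant $Y=(XX^\top)^qX\Omega$ with $q$ power iterations. The table gives the dimension required in the worst case for error $\epsilon$.

| Reduction | Dimension $m$ |
|---|---|
| Oblivious Gaussian projection (known) | $O(\gamma^{-2}\log(1/\epsilon))$ |
| **NOR, Gaussian or hashing** | $\Theta\big(\gamma^{-2}\epsilon^{-1/2}\log^{1/2}(1/\epsilon)\big)$ |
| **NOR, Gaussian, $q$ power iterations** | $\Theta\big(\gamma^{-2}\epsilon^{-\frac{2q+1}{2q+2}}\log^{\frac1{2q+2}}(1/\epsilon)\big)$ |
| NOR with sampling, or exact PCA | $\Omega(\gamma^{-2}\epsilon^{-1})$ |

Two conclusions follow. First, the error of NOR decays like $m^{-2}\log m$. No argument based only on the matrix approximation error can show this, since PCA minimizes that error and has rate $m^{-1}$. Second, deriving the subspace from the data has a worst-case price: exponential decay becomes polynomial, and each power iteration slows it further.

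## 2 Related Work

Margin preservation under oblivious projection was studied by Arriaga and Vempala (2006), Shi et al. (2012) and Paul et al. (2013). Reeve and Kabán (2021) derived near-optimal risk bounds for such projections. The closest result for data-dependent subspaces is due to Balcan, Blum and Vempala (2006), who showed that the span of $O(\gamma^{-2}/\epsilon)$ random examples contains a separator with error $\epsilon$. They then reduce the dimension further by an oblivious projection inside that span. This second step uses the Gram matrix, so it is not an instance of NOR.

After Xu et al. (2017), the range of $X\Omega$ was analyzed through duality by Lacotte, Pilanci and Pavone (2019) and Lacotte and Pilanci (2020). They bound the error in recovering the empirical minimizer by a restricted norm of $X-P_YX$, and their lower bounds concern oblivious subspaces. Excess risk bounds for Lipschitz losses were obtained by Della Vecchia et al. (2020) for leverage score sampling and by El Ahmad, Laforgue and d'Alché-Buc (2023) for sparsified sketches. Without spectral decay, these bounds are no better than order $1/\sqrt m$. Our bounds make no assumption on the spectrum and are matched by lower bounds.

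We borrow the use of duality from these works, and the split of the spectrum into a head and a tail from Halko, Martinsson and Tropp (2011). Our treatment of the dual problem follows the idea of Gordon's escape theorem (1988) and Mendelson's small-ball method (2015): a random seminorm is bounded below by its mean minus a Rademacher process.

## 3 Preliminaries

Let $(x,y)\sim\mathcal P$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. The columns of $X\in\mathbb R^{d\times n}$ are the features of $n$ i.i.d. examples. Let $L(w)=\mathrm E(1-yw^\top x)_+$ be the hinge risk, which dominates the classification error. Let $\widehat L$ be its empirical version, and set
$$F(w)=\widehat L(w)+\tfrac\lambda2\|w\|^2,\qquad \mathrm{ER}(w,w_*)=L(w)-L(w_*).$$
As in Theorem 1 of Xu et al. (2017), $w_*$ is any fixed vector with $\|w_*\|\le B$. We assume $B\ge1$. Separability with margin $\gamma$ corresponds to $B=1/\gamma$ and $L(w_*)=0$.

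Fix an integer $q\ge0$. The letters $C,c$ denote positive constants that depend only on $q$. For $\epsilon\in(0,1]$, define
$$a=2q+1,\qquad \Lambda=\log\frac e\epsilon,\qquad T=T(\epsilon)=\Big(\frac{\Lambda}{\epsilon^{a}}\Big)^{\frac1{a+1}},\qquad \bar B^2=\frac{B^2T}{\Lambda}.$$
Note that $T\ge\max(\Lambda,\epsilon^{-1/2})$ and $(\epsilon T)^{-a}=T/\Lambda$.

We use the following standard consequence of symmetrization and the contraction inequality with an offset (Meir and Zhang 2003).

**Lemma 1.** *Let $z_j$ be independent integrable random vectors, let $\sigma_j$ be independent random signs, and let $\psi$ be $1$-Lipschitz. For any $r>0$ and any fixed set of pairs $(A,g)\in\mathbb R\times\mathbb R^d$,*
$$\mathrm E\sup_{(A,g)}\Big[A+r\sum_j\big(\mathrm E\psi(z_j^\top g)-\psi(z_j^\top g)\big)\Big]\le \mathrm E\sup_{(A,g)}\Big[A+2r\sum_j\sigma_jz_j^\top g\Big].$$

We also use the fact that enlarging $w_*$ absorbs small prediction errors. For $\theta\in(0,1]$, $w=(1+\theta)w_*$ and any $v$,
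$$(1-yv^\top x)_+\le(1+\theta)(1-yw_*^\top x)_++\big(|(w-v)^\top x|-\theta\big)_+.\tag{1}$$

## 4 Oblivious Randomized Reduction

For comparison, we first express the classical margin argument in this notation.

**Proposition 1.** *Let $A\in\mathbb R^{m\times d}$ have i.i.d. $N(0,1/m)$ entries, and let $w=(1+\theta)w_*$ with $\theta\in(0,1]$. If $m\ge CB^2\Lambda/\theta^2$, then $\mathrm E\,\mathrm{ER}(A^\top Aw,w_*)\le\theta(L(w_*)+\epsilon)$.*

**Remark:** We will show that NOR obeys the same law with $T$ in place of $\Lambda$, and with nothing smaller.

## 5 Non-Oblivious Randomized Reduction

We consider the following procedure. For $q=0$ it is the algorithm of Xu et al. (2017).

> **Algorithm 1: NOR with $q$ power iterations**
> 1. Draw $\Omega\in\mathbb R^{n\times m}$ and form $Y=(XX^\top)^qX\Omega$.
> 2. Return the minimizer $\widehat w_n$ of $F$ over $\mathrm{range}(Y)$.

We discuss the three operators used in their experiments.

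- **Random Gaussian (RG):** the entries of $\Omega$ are i.i.d. standard normal.
- **Random hashing (RH):** independently, each row of $\Omega$ has a single random sign in a uniformly random column, called its bucket.
- **Random sampling (RS):** $X\Omega$ consists of $m$ uniformly sampled columns of $X$.

### 5.1 Excess Risk Bound

By (1), it suffices to find a vector in the range of $Y$ whose predictions are within $\theta$ of those of $w$ on most examples. We first isolate the properties of the subspace that guarantee this, and then verify them for RG and RH.

Let $\mathcal Q$ be a distribution on the unit ball, with $\Sigma=\mathrm E_{\mathcal Q}[xx^\top]$. Put $k=m/1024$ and $s^2=1/(mk^a)$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $1/k$, and let $\Pi^\perp=I-\Pi$. Since $\mathrm{tr}\,\Sigma\le1$, the rank of $\Pi$ is at most $k$. For measurable $p:\mathbb R^d\to[-1,1]$, write
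$$\pi_p=\mathrm E_{\mathcal Q}|p(x)|,\qquad g_p=\mathrm E_{\mathcal Q}[p(x)x].$$
For independent, symmetric, square-integrable random vectors $z_1,\dots,z_m$, write
$$\bar z=\frac1m\sum_jz_j,\qquad N(g)=\frac1m\sum_j\mathrm E|z_j^\top g|,\qquad \zeta=\|\Sigma^{-a/2}\Pi\bar z\|.$$
We call these vectors *regular for* $\mathcal Q$ if the following hold.

- **(P1)** For all $p$, $u\in\mathbb R^d$ and $\mu>0$, the vector $g=g_p+u$ satisfies $\|g\|\le\|u\|+4\mu^{-a/2}N(g)+\sqrt{\mu(\pi_p+\epsilon)}$.
- **(P2)** $\|\Sigma^{a/2}\Pi g\|\le4N(g)$ for all $g$.
- **(P3)** $\Pr(\zeta>\frac1{32}+t)\le\exp(-mt^2/(3+t))$ for all $t>0$.
- **(P4)** $\mathrm E\|\Pi^\perp\bar z\|^2\le ks^2$, and $\mathrm E\exp(\tau\bar z^\top\Pi^\perp x)\le\exp(\tau^2s^2)$ for all fixed $\|x\|\le1$ and $|\tau|\le\sqrt m/s$.

**Lemma 2.** *Let $z_1,\dots,z_m$ be regular for $\mathcal Q$, let $\theta\in(0,1]$, and let $m\ge CB^2T/\theta^2$. For fixed $\|w\|\le2B$ and $\lambda'>0$, define*
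$$\Psi(v)=\mathrm E_{\mathcal Q}\big(|(w-v)^\top x|-\theta\big)_++\lambda'\|w-v\|^2.$$
*Then*
$$\mathrm E\min_{v\in\mathrm{span}(z_1,\dots,z_m)}\Psi(v)\le\theta\epsilon+27\lambda'\bar B^2.$$

**Lemma 3.** *(i) For RG, conditionally on the sample, the columns of $n^{-a/2}Y$ are regular for the empirical distribution of $x$.*

*(ii) For RH with $q=0$, suppose $b=n/m\ge\max(m,1/\epsilon)$. Condition on any assignment in which every bucket receives at least $b/2$ examples. Then the columns of $b^{-1/2}Y$ are regular for the population distribution of $x$.*

Combining these lemmas gives our upper bound.

**Theorem 1.** *Let $\theta,\epsilon\in(0,1]$ and $m\ge C_1B^2T(\epsilon)/\theta^2$, where $C_1$ depends only on $q$. Suppose that $\Omega$ is RG, or that $\Omega$ is RH with $q=0$ and $n\ge m\max(m,1/\epsilon)$. With $\lambda=1/(3\bar B\sqrt n)$,*
$$\mathrm E\big[\mathrm{ER}(\widehat w_n,w_*)_+\big]\le\theta\big(L(w_*)+2\epsilon\big)+\frac{40\bar B}{\sqrt n}.$$

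**Remark:** The hypothesis implies $\bar B^2\le m$. When $L(w_*)\le1$, the choice $\epsilon=1$ recovers the worst-case rate $O(B/\sqrt m+B/\sqrt n)$ of Xu et al. (2017). For separable data, the choice $\theta=1$ gives the upper bounds in the table.

**Remark:** For separable data and RG, the classification error has a better dependence on $n$. Inequality (4) in the appendix gives $\mathrm EF(\widehat w_n)\le\epsilon+58\lambda m$ for every $\lambda$. The margin bound of Grønlund, Kamma and Larsen (2020) implies that, with probability $1-1/n$, every $w$ has error $O(\widehat L(w)+(1+\|w\|^2)\log n/n)$. Taking $\lambda=\log n/n$ gives expected error $O(\epsilon+m\log n/n)$.

### 5.2 Lower Bounds

Next, we show that no choice of $\Omega$ improves the dimension in Theorem 1, even by a logarithmic factor.

**Theorem 2.** *Let $B\ge15$, $\epsilon\in(0,1/100]$, $\theta\in(0,1]$ and $m\le c_1B^2T(\epsilon)/\theta^2$, where $c_1>0$ depends only on $q$. There exist $\mathcal P$ and $w_*$, with $\|w_*\|\le B$ and $L(w_*)\le2\epsilon(1-\theta)$, such that the following holds for all sufficiently large $n$. For any $\Omega\in\mathbb R^{n\times m}$ independent of the sample, with probability at least $3/4$:*

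*(i) every $v\in\mathrm{range}(Y)$ has $L(v)\ge2\epsilon$, and hence $\mathrm{ER}(v,w_*)\ge2\theta\epsilon$;*

*(ii) every measurable classifier of the form $f(P_Yx)$ has error at least $\epsilon/2$.*

*If $q=0$, this holds for every $n$, and $\Omega$ may be any randomized function of the training labels.*

**Remark:** For $\theta=1$ the data have margin $1/B$. In our construction, one coordinate predicts the label except on a rare group, where it points the wrong way. A second coordinate identifies this group, but its variance is small. Any vector in the range of $Y$ that uses the second coordinate must therefore carry a large amount of noise.

The two theorems determine the risk caused by the reduction. For $L_0\in[0,1]$, define
$$\mathcal E(L_0)=\limsup_{n\to\infty}\ \inf_{\lambda>0}\ \sup\ \mathrm E\big[\mathrm{ER}(\widehat w_n,w_*)_+\big],$$
where the supremum is over all $d$, $\mathcal P$ and $\|w_*\|\le B$ with $L(w_*)\le L_0$.

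**Corollary 1.** *Let $B\ge15$ and $\kappa=m/B^2\ge C$. For RG, and for RH when $q=0$,*
$$\mathcal E(L_0)=\Theta\bigg(L_0\sqrt{\frac{T(L_0)}\kappa}+\Big(\frac{\log\kappa}{\kappa^{a+1}}\Big)^{1/a}\bigg),$$
*where the first term is zero if $L_0=0$. The lower bound holds for every $\Omega$ independent of the sample. In particular, for $q=0$,*
$$\mathcal E(L_0)=\Theta\bigg(\frac{L_0^{3/4}\log^{1/4}(e/L_0)}{\sqrt\kappa}+\frac{\log\kappa}{\kappa^2}\bigg).$$

Finally, a standard construction with rare orthogonal examples shows that RS and PCA do not attain this rate.

**Proposition 2.** *Let $B\ge15$ and $m\ge B^2$. There is a distribution with margin $1/B$ on which every classifier of the features reduced by RS with $q=0$ has expected error at least $B^2/(20m)$. For large $n$, the same holds for projection onto the top $m$ left singular vectors of $X$.*

**Remark:** The worst-case bounds of Xu et al. (2017) have the same order for RS, RG and RH. On separable data, RG and RH are in fact quadratically better than RS, up to a logarithm.

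## 6 Conclusions

We have determined, up to constants, the worst-case excess hinge risk caused by non-oblivious randomized reduction. Gaussian matrices are optimal, and so is one-block hashing without power iterations once the sample is large enough. The resulting rate lies strictly between those of oblivious projection and PCA, and power iterations move it toward PCA. These worst-case results are compatible with the advantage of NOR under fast spectral decay. Appending the rows of an oblivious Gaussian matrix to $Y$ as extra columns gives a subspace that contains good models in both situations.

## Appendix

### Proof of Proposition 1

Fix $x$ and let $Z=(Aw)^\top Ax-w^\top x$. Bernstein's inequality gives
$$\Pr(|Z|>t)\le2\exp\big(-cm\min(t^2/B^2,t/B)\big).$$
For $t\ge\theta$, the minimum is at least $t\theta/B^2$. Integrating over $t\ge\theta$,
$$\mathrm E(|Z|-\theta)_+\le\frac{2B^2}{cm\theta}e^{-cm\theta^2/B^2}\le\theta\epsilon.$$
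Now apply (1). ∎

### Proof of Lemma 2

Set $\mu=\theta^2\epsilon/(16B^2)$ and $\rho=16B\mu^{-a/2}$. For a constant $C'$ depending only on $q$,
$$\rho^2s^2=C'\theta^2\epsilon^{-a}\Big(\frac{B^2}{\theta^2m}\Big)^{a+1},\qquad \rho^2ks^2\le C'B^2\Big(\frac{B^2}{\theta^2\epsilon m}\Big)^a.$$
If the constant $C$ in the hypothesis is large enough, it follows that
$$8\rho s\sqrt\Lambda\le\theta,\qquad \rho^2ks^2\le\bar B^2.\tag{2}$$

**Duality.** With $g=g_p+u$, we have
$$\Psi(v)=\sup_{p,u}\Big[(w-v)^\top g-\theta\pi_p-\frac{\|u\|^2}{4\lambda'}\Big].$$
Restrict $v$ to the compact convex set $\{\sum_jc_jz_j:|c_j|\le\rho/m\}$. The bracket is affine in $v$ and concave in $(p,u)$, so the minimum and the supremum can be exchanged (Fan 1953). Hence
$$\min_v\Psi(v)\le\sup_{p,u}\Big[w^\top g-\theta\pi_p-\frac{\|u\|^2}{4\lambda'}-\frac\rho m\sum_j|z_j^\top g|\Big].$$
Add and subtract $\rho N(g)$, apply Lemma 1 with $\psi=|\cdot|$, and use the symmetry of the $z_j$. This gives
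$$\mathrm E\min_v\Psi(v)\le\mathrm E\sup_{p,u}\Big[(w+2\rho\bar z)^\top g-\theta\pi_p-\frac{\|u\|^2}{4\lambda'}-\rho N(g)\Big].\tag{3}$$

**Bounding the supremum.** We split the linear term into three parts. First, by (P1),
$$w^\top g\le2B\|u\|+\tfrac\rho2N(g)+\tfrac\theta2(\pi_p+\epsilon).$$
Second, let $\chi=2\rho(\zeta-\frac1{16})_+$. By (P2) and $\|\Sigma^{a/2}\Pi g\|\le\|g\|\le1+\|u\|$,
$$2\rho\bar z^\top\Pi g\le2\rho\zeta\|\Sigma^{a/2}\Pi g\|\le\tfrac\rho2N(g)+\chi(1+\|u\|).$$
Third, let $H=\mathrm E_{\mathcal Q}\big(2\rho|\bar z^\top\Pi^\perp x|-\frac\theta2\big)_+$. Since $|p|\le1$,
$$2\rho\bar z^\top\Pi^\perp g\le\tfrac\theta2\pi_p+H+2\rho\|\Pi^\perp\bar z\|\,\|u\|.$$
When these bounds are substituted into (3), the terms in $\pi_p$ and $N(g)$ cancel. Maximizing over $\|u\|$ yields
$$\mathrm E\min_v\Psi(v)\le\tfrac{\theta\epsilon}2+\mathrm E\chi+\mathrm EH+\lambda'\,\mathrm E\big(2B+\chi+2\rho\|\Pi^\perp\bar z\|\big)^2.$$

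**The remaining expectations.** The hypothesis implies that $B^2$, $\theta^{-2}$ and $\epsilon^{-1/2}$ are at most $m$. Thus $\rho/(\theta\epsilon)$ is bounded by a polynomial in $m$ that depends only on $q$. Integrating (P3) gives $\mathrm E\chi^2=O(\rho^2e^{-cm})$. Since $m\ge C$, taking $C$ large ensures $\mathrm E\chi^2\le(\theta\epsilon/4)^2$.

To bound $\mathrm EH$, fix $x$ and put $Z=\bar z^\top\Pi^\perp x$. The value $\tau=\sqrt\Lambda/s$ is allowed in (P4), because $\Lambda\le T\le m$. Using $t_+\le e^{\tau t}/\tau$,
$$\mathrm E\big(|Z|-2s\sqrt\Lambda\big)_+\le\frac2\tau e^{\Lambda-2\Lambda}\le s\epsilon.$$
By (2), $\theta/(4\rho)\ge2s\sqrt\Lambda$. Therefore $\mathrm EH\le2\rho s\epsilon\le\theta\epsilon/4$.

Finally, by (P4) and (2), the expectation multiplying $\lambda'$ is at most $3(4B^2+1+4\bar B^2)\le27\bar B^2$. ∎

### Proof of Lemma 3

**(i)** Here $\Sigma=XX^\top/n$, and the $z_j$ are i.i.d. $N(0,\Sigma^a)$. Thus $N(g)=\sqrt{2/\pi}\,\|\Sigma^{a/2}g\|$, which gives (P2).

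Let $\Pi_\mu$ project onto the eigenvectors with eigenvalue at most $\mu$. For a unit vector $e$ in its range, Cauchy–Schwarz gives $e^\top g_p\le\sqrt{\pi_p\mu}$. Hence $\|\Pi_\mu g\|\le\sqrt{\mu\pi_p}+\|u\|$. Also $\|(I-\Pi_\mu)g\|\le\mu^{-a/2}\|\Sigma^{a/2}g\|$. These two bounds give (P1).

The variable $m\zeta^2$ is chi-squared with at most $k$ degrees of freedom. Since $\sqrt{k/m}=1/32$, Gaussian concentration gives (P3). The covariance of $\Pi^\perp\bar z$ is $\Pi^\perp\Sigma^a/m$, which has norm at most $s^2$ and trace at most $ks^2$. This gives (P4).

**(ii)** Here $a=1$. Let bucket $I_j$ have size $b_j\ge b/2$. The vectors $z_j=b^{-1/2}\sum_{i\in I_j}\sigma_ix_i$ are independent and symmetric, and $\bar z=(mn)^{-1/2}\sum_i\sigma_ix_i$.

Take any function $f$ with $\mathrm E_{\mathcal Q}f^2\le1$ and $f^2\le b$ on the unit ball. Write $f_i=f(x_i)$ and $\phi_i=g^\top x_i$. By Cauchy–Schwarz,
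$$\Big(\sum_{i\in I_j}\phi_i^2\Big)^{1/2}\ge\sum_{i\in I_j}\frac{|f_i\phi_i|}{\big(b+\sum_{l\in I_j\setminus\{i\}}f_l^2\big)^{1/2}}.$$
In each term, the numerator and the denominator are independent. We apply Jensen's inequality, together with Khinchin's inequality $\mathrm E_\sigma|\sum\sigma_i\phi_i|\ge(\frac12\sum\phi_i^2)^{1/2}$ (Szarek 1976), to obtain
$$\mathrm E|z_j^\top g|\ge\frac{b_j}{\sqrt{2b(b+b_j)}}\,\mathrm E_{\mathcal Q}|f(x)g^\top x|\ge\frac1{\sqrt{12}}\,\mathrm E_{\mathcal Q}|f(x)g^\top x|.$$
Consequently $\mathrm E_{\mathcal Q}[f(x)g^\top x]\le4N(g)$ for every such $f$.

For (P1), take $f=p/\sqrt{\pi_p+\epsilon}$, which is admissible because $b\ge1/\epsilon$. Then
$$\|g\|^2=g^\top u+g^\top g_p\le\|g\|\|u\|+4N(g)\sqrt{\pi_p+\epsilon}.$$
So $\|g\|-\|u\|$ is at most the geometric mean of $4\mu^{-1/2}N(g)$ and $\sqrt{\mu(\pi_p+\epsilon)}$, and hence at most their sum.

For (P2), we may assume $\Pi g\ne0$. Take $f(x)=g^\top\Pi x/\|\Sigma^{1/2}\Pi g\|$. Then $\mathrm E_{\mathcal Q}f^2=1$, $f^2\le k\le b$, and $\mathrm E_{\mathcal Q}[f(x)g^\top x]=\|\Sigma^{1/2}\Pi g\|$.

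For (P3), we use Bousquet's inequality (2002). Suppose that i.i.d. centered vectors have norm at most $U$, and that their sum has variance at most $V$ in every direction. Then the norm $\zeta$ of the sum satisfies
$$\Pr(\zeta\ge\mathrm E\zeta+t)\le\exp\Big(-\frac{t^2}{2V+4U\mathrm E\zeta+2Ut/3}\Big).$$
Our summands have norm at most $\sqrt{k/(mn)}\le1/m$. We may therefore take $U=V=1/m$, and $\mathrm E\zeta\le\sqrt{k/m}=1/32$. This gives (P3).

For (P4), note that $\mathrm E\|\bar z\|^2\le1/m=ks^2$. The variable $\bar z^\top\Pi^\perp x$ is a sum of independent centered terms bounded by $(mn)^{-1/2}$, with total variance at most $s^2$. Moreover $|\tau|\le m\sqrt k\le\sqrt{mn}$. The claim follows from $e^t\le1+t+t^2$ for $|t|\le1$. ∎

### Proof of Theorem 1

Let
$$S_\pm=\sup_w\big[\pm(L(w)-\widehat L(w))-\tfrac\lambda2\|w\|^2\big].$$
Taking $w=0$ shows that $S_\pm\ge0$. By Lemma 1,
$$\mathrm ES_\pm\le\frac1{2\lambda}\mathrm E\Big\|\frac2n\sum_i\sigma_iy_ix_i\Big\|^2\le\frac2{\lambda n}.$$
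Let $w=(1+\theta)w_*$ and $\lambda'=2\lambda$. Let $v$ minimize $\Psi$ over $\mathrm{range}(Y)$, with $\mathcal Q$ as in Lemma 3. Then $L(\widehat w_n)\le F(\widehat w_n)+S_+\le F(v)+S_+$. Also $\|v\|^2\le2\|w-v\|^2+8B^2$.

For RG, averaging (1) over the sample gives
$$F(\widehat w_n)\le F(v)\le(1+\theta)\widehat L(w_*)+\Psi(v)+4\lambda B^2,\tag{4}$$
and $\widehat L(w_*)\le L(w_*)+S_-+\lambda B^2/2$. For RH, averaging (1) over $\mathcal P$ gives
$$F(v)\le L(v)+\lambda\|v\|^2+S_-\le(1+\theta)L(w_*)+\Psi(v)+8\lambda B^2+S_-.$$
In both cases,
$$\mathrm{ER}(\widehat w_n,w_*)_+\le\theta L(w_*)+\Psi(v)+8\lambda B^2+S_++2S_-.$$

For RH, the Chernoff bound shows that some bucket has fewer than $b/2$ examples with probability at most $me^{-m/8}$. This is at most $\theta\epsilon$, because $\theta\epsilon\ge m^{-5/2}$ and $m\ge C_1$. On that event we use instead $L(\widehat w_n)\le F(0)+S_+=1+S_+$.

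Lemmas 2 and 3 now give
$$\mathrm E\big[\mathrm{ER}(\widehat w_n,w_*)_+\big]\le\theta\big(L(w_*)+2\epsilon\big)+62\lambda\bar B^2+\frac6{\lambda n}.$$
Substituting the value of $\lambda$ completes the proof. ∎

### Proof of Theorem 2

**The distribution.** Let $\beta=3/B$ and $\delta=4\theta\beta$. Let $\iota=-1$ if $q=0$, and $\iota=1$ otherwise. Define a common and a rare pattern in $\mathbb R^2$ by
$$h_0=(\beta,\ \iota\epsilon\delta),\qquad h_1=(-\beta,\ (1-\epsilon)\delta).$$
Let $D=\lceil C_0(m+\Lambda)\rceil$ for a large absolute constant $C_0$, and let $\sigma^2=1/(16D)$. Let $\xi$ have the law of $G\sim N(0,\sigma^2I_D)$ conditioned on $\|G\|\le1/2$. The total variation distance between $\xi$ and $G$ is at most $e^{-D/2}\le\epsilon$. For large $C_0$, we have $\nu^2:=\mathrm E\|\xi\|^2\ge1/25$.

Draw independently a uniform label $y$, the noise $\xi$, and a pattern $h$ that equals $h_1$ with probability $\epsilon$ and $h_0$ otherwise. Set $x=(yh,\xi)$. Then $\|x\|^2\le17\beta^2+1/4\le1$.

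Let $w_*=\beta^{-1}(1-4\iota\epsilon\theta,\,1,\,0)$, which has norm at most $B$. The value of $yw_*^\top x$ is $1$ on common examples and at least $-1+2\theta$ on rare ones. Thus $L(w_*)\le2\epsilon(1-\theta)$.

The second coordinate of $x$ is centered and has variance $\epsilon(1-\epsilon)\delta^2$. If $\iota=-1$, this remains true conditionally on $y$. If $\iota=1$, then
$$\Sigma:=\mathrm E[xx^\top]=\mathrm{diag}\big(\beta^2,\ \epsilon(1-\epsilon)\delta^2,\ (\nu^2/D)I_D\big).$$

**The range of $Y$.** Write $v=(v_1,v_2,v_\xi)$ and $\Gamma=\sqrt{\frac12\log(1/\epsilon)}$. We claim that, with probability at least $3/4$,
$$\delta|v_2|\le\Gamma\sigma\|v_\xi\|\quad\text{for all }v\in\mathrm{range}(Y).\tag{5}$$
Condition on $\Omega$, and also on the labels if $q=0$. Replace $\Omega$ by an orthonormal basis of its range. This basis has at most $m$ columns, and $\mathrm{range}(Y)$ is unchanged.

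Let $r^\top$ be the second row of $X$, and let $\Xi$ consist of its last $D$ rows. Since $\mathrm E\|\Omega^\top r\|^2\le m\epsilon\delta^2$, with probability at least $0.9$,
$$\|\Omega^\top r\|^2\le10m\epsilon\delta^2.$$

For a fixed unit vector $u$, the function $\Xi\mapsto\|\Xi\Omega u\|$ is $1$-Lipschitz and has second moment $\nu^2$. A Gaussian $N(0,\sigma^2I)$ conditioned on a convex set is a $1$-Lipschitz image of that Gaussian (Caffarelli 2000). So this function has variance at most $\sigma^2$, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\sigma^2}$. It therefore lies in $[0.9\nu,1.1\nu]$ except with probability $2e^{-cD}$.

Take a union bound over a $\frac14$-net of the sphere with at most $9^m$ points. For large $C_0$, with probability at least $0.95$, we get $\|\Xi\Omega\|_2\le\frac43(1.1\nu)$ and
$$\min_{\|u\|=1}\|\Xi\Omega u\|\ge0.9\nu-\tfrac13(1.1\nu)\ge\tfrac1{10}.$$

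Let $\widehat\Sigma=XX^\top/n$. Every vector in $\mathrm{range}(Y)$ is a multiple of some $v=\widehat\Sigma^qX\Omega u$ with $\|u\|=1$. If $q=0$, the two events above give
$$|v_2|\le2(\epsilon\delta^2)^q\sqrt{10m\epsilon\delta^2},\qquad\|v_\xi\|\ge\tfrac1{20}(25D)^{-q}.\tag{6}$$
If $q\ge1$, they give (6) for $\Sigma^qX\Omega u$ with a factor of two to spare, because $\Sigma$ is diagonal. Moreover, $\mathrm E\|X\Omega\|_F^2\le m$ and $\widehat\Sigma\to\Sigma$ in probability. Hence $(\widehat\Sigma^q-\Sigma^q)X\Omega\to0$ in probability, uniformly in $\Omega$. So (6) holds for large $n$, at an additional cost of $0.1$ in probability.

Put $M=B^2T/\theta^2$, and take $c_1\le1$. Then $m\le c_1M$, $D\le3C_0M$ and $\delta^2M=144T$. By (6),
$$\frac{\delta^2v_2^2}{\sigma^2\|v_\xi\|^2}\le C\epsilon^a\delta^{2a+2}mD^a\le C'c_1\epsilon^aT^{a+1}=C'c_1\Lambda.$$
This is at most $\Gamma^2$ when $c_1$ is small enough, which proves (5). In the rest of the proof we fix $Y$ satisfying (5).

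**Part (i).** For $v\in\mathrm{range}(Y)$, let
$$\alpha=(v_1,v_2)\cdot h_0,\qquad\Delta(v)=(v_1,v_2)\cdot(h_0+h_1),\qquad W=yv_\xi^\top\xi.$$
The value of $yv^\top x$ is $\alpha+W$ on common examples and $-\alpha+\Delta+W$ on rare ones. By (5), $|\Delta|\le\delta|v_2|\le\Gamma\sigma\|v_\xi\|$. A standard normal variable exceeds $\Gamma$ with probability at least $\frac14e^{-\Gamma^2}$, so
$$\Pr(W\le-|\Delta|)\ge\tfrac14\sqrt\epsilon-\epsilon\ge\frac\epsilon{1-\epsilon}.$$
Common examples therefore contribute at least $\epsilon(1-\alpha+|\Delta|)$ to $L(v)$. By Jensen's inequality, rare examples contribute at least $\epsilon(1+\alpha-\Delta)$. The sum is at least $2\epsilon$.

**Part (ii).** On $\mathrm{range}(Y)$, the linear functional $\Delta$ is dominated by $\Gamma\sigma\|v_\xi\|$. Hence there is $\eta\in\mathbb R^D$ with $\|\eta\|\le\Gamma\sigma$ such that $\Delta(v)=v_\xi^\top\eta$ on that range. Equivalently, for all $y$ and $\xi$,
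$$P_Y(yh_1,\ \xi)=P_Y(-yh_0,\ \xi+y\eta).$$
Given a classifier $f$ with values in $\{\pm1\}$, let $A_y=\{\xi\in\mathbb R^D:f(P_Y(-yh_0,\xi))=y\}$. The error of $f$ equals
$$\frac12\sum_{y=\pm1}\Big[(1-\epsilon)\Pr(\xi\in A_y)+\epsilon\Pr(\xi+y\eta\notin A_y)\Big].$$
If $\Pr(\xi\in A_y)>\epsilon$, the bracket is at least $\epsilon/2$. Otherwise $\Pr(G\in A_y)\le2\epsilon$. The likelihood ratio of $G+y\eta$ with respect to $G$ has second moment $e^{\|\eta\|^2/\sigma^2}\le\epsilon^{-1/2}$. By Cauchy–Schwarz,
$$\Pr(\xi+y\eta\in A_y)\le\epsilon+\sqrt{2\sqrt\epsilon}\le\tfrac12,$$
so the bracket is again at least $\epsilon/2$. ∎

### Proof of Corollary 1

The function $T$ is continuous and decreasing, and $\epsilon\sqrt{T(\epsilon)}$ is increasing. Define $\epsilon_+$ and $\epsilon_-$ by $C_1T(\epsilon_+)=c_1T(\epsilon_-)=\kappa$. For large $\kappa$, both are at most $1/100$, and both are of order $(\kappa^{-a-1}\log\kappa)^{1/a}$.

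For the upper bound, apply Theorem 1 with $\epsilon=\max(L_0,\epsilon_+)$ and $\theta=\sqrt{C_1T(\epsilon)/\kappa}\le1$. This gives $\mathcal E(L_0)\le3\theta\epsilon$, which has the stated order.

For the lower bound, Theorem 2 with $\epsilon=\epsilon_-$ and $\theta=1$ gives $\mathcal E(L_0)\ge\frac32\epsilon_-$. If $L_0\le100\epsilon_-$, then $L_0\sqrt{T(L_0)/\kappa}=O(\epsilon_-)$, and we are done. Otherwise, apply Theorem 2 again with $\epsilon=L_0/100$ and $\theta=\sqrt{c_1T(\epsilon)/\kappa}\le1$. This gives $\mathcal E(L_0)\ge\frac32\theta\epsilon\ge cL_0\sqrt{T(L_0)/\kappa}$. ∎

### Proof of Proposition 2

Let $J=\lfloor B^2\rfloor-2$, and take orthonormal vectors $e_0,\dots,e_J,f_1,\dots,f_m$. The label $y$ is uniform. For each $j=1,\dots,J$, set $x=ye_j$ with probability $1/(8m)$. With the remaining probability, which is at least $7/8$, set $x=(ye_0+\xi)/\sqrt2$, where $\xi$ is uniform on $\{\pm f_1,\dots,\pm f_m\}$. The vector $w_*=\sqrt2e_0+\sum_{j\ge1}e_j$ satisfies $\|w_*\|\le B$ and $L(w_*)=0$.

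Under RS, each $e_j$ with $j\ge1$ is absent from the selected columns with probability at least $7/8$. It is then orthogonal to the subspace.

For PCA, $XX^\top/n$ is block diagonal with respect to $\mathrm{span}(e_1,\dots,e_J)$ and its complement. The eigenvalues of the first block converge to $1/(8m)$. The $m+1$ eigenvalues of the second block converge to limits of at least $7/(16m)$. For large $n$, all of $e_1,\dots,e_J$ are therefore orthogonal to the subspace with probability at least $7/8$.

If $e_j$ is orthogonal to the subspace, both $e_j$ and $-e_j$ are mapped to zero, which contributes $1/(16m)$ to the error. The expected error is thus at least $7J/(128m)\ge B^2/(20m)$. ∎
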